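# Spike-and-Slab Empirical Likelihood Quantile Regression Beyond Square-Root Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xi, Li and Hu (2016) combined the empirical likelihood of quantile regression with a spike-and-slab prior and gave an oracle property for a fixed number $p$ of covariates. We study the same posterior for $p\le n^{2/3-\epsilon_0}$ with no moment condition on the errors, and for $p\le n^{1-\epsilon_0}$ when the errors have enough moments. We assume regular sub-Gaussian covariates, an error distribution that is smooth at the quantile, and a fixed number of nonzero coefficients that are not too small. With fixed hyperparameters, the oracle property holds if and only if $p^2\log n/n\to0$. When this ratio diverges, the posterior still keeps every true variable, the number of false variables has exact order $p^2\log n/n$, and the estimation error has exact order $p\log n/n$. An explicit choice of one hyperparameter makes the posterior select the true model over the whole range of $p$. The likelihood is never penalized or smoothed.

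**Keywords:** model selection, oracle property, empirical likelihood, increasing dimension, false positives.

## 1 Introduction

Quantile regression (Koenker, 2005) describes the effect of covariates on a chosen quantile of a response and leaves the rest of its distribution unspecified. For independent copies $(y_i,x_i)$, $i=1,\dots,n$, of $(y,x)\in\mathbb R\times\mathbb R^p$, the linear model at level $\tau\in(0,1)$ is

$$y=x^T\beta_0+u,\qquad P(u<0\mid x)=\tau .$$

This model supplies estimating equations but no likelihood. A Bayesian analysis can use the empirical likelihood (EL) of Owen (2001) instead, as in Lazar (2003) and Yang and He (2012). Xi, Li and Hu (2016) added a spike-and-slab prior in order to select variables. Their Theorem 1 states that, for fixed $p$, the posterior removes the null coefficients and is asymptotically normal for the others.

Several related results let $p$ grow. Li and Jiang (2016) proved a Bayesian oracle property for the generalized method of moments under conditions that include $p^4\log^2n/n\to0$. Cheng and Zhao (2022) combined the EL of mean regression with shrinkage priors and thresholding, in a range contained in $p=o(\sqrt n)$. Li and He (2021) treated the asymmetric Laplace working likelihood under $p^2\log^2n/n\to0$ for a true model of fixed size. In normal linear models, Moreno, Girón and Casella (2015) found that Bernoulli model priors lose consistency when the growth exponent of $p$ passes $1/2$. Shen and Xu (2026) obtained the null distribution of the EL ratio, evaluated at the true parameter, for $p=o\{(n/\log n)^{2/3}\}$.

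Much larger dimensions have been reached with other criteria. Examples are EL with penalized multipliers (Chang, Tang and Wu, 2018; Chang, Tang and Zhu, 2024), a tilted EL penalized by the loss (Tang and Yang, 2022), and working likelihoods built on the check loss (PC-LeanQR, 2027). These results do not describe the posterior based on the ordinary EL.

In this paper we analyze that posterior with $p$ as large as $n^{1-\epsilon_0}$, under the assumptions of Section 2.2. Its behavior is governed by

$$\Delta_n=\frac{p^2\log n}{n}.$$

The oracle property is equivalent to $\Delta_n\to0$. When $\Delta_n\to\infty$, we prove matching upper and lower bounds of order $\Delta_n$ for the number of false variables. The lower bound holds for every distribution that satisfies the assumptions. We then show that a diffusing slab, an idea used by Narisetty and He (2014) for normal models, restores exact selection throughout the range.

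The main difficulty is that the estimating function jumps whenever a residual changes sign. Each jump is multiplied by a Lagrange multiplier of dimension $p$, so a quadratic approximation with a vanishing remainder is no longer available once $p$ exceeds $\sqrt n$. A related effect slows down misspecified estimators with nonsmooth moments; see Kang, Lee and Song (2025) and the references there. Our approach is to condition on the covariates and on the signs of the errors. This fixes the EL and its multiplier at $\beta_0$, while the sign changes at any other $\beta$ remain independent.

Section 2 gives the model and the main theorem. Section 3 treats the diffusing hyper-prior, and Section 4 concludes. All proofs are in the Appendix.

## 2 Bayesian hierarchical model with growing dimension

### 2.1 The model

Let $\phi_\tau(t)=\tau-I(t<0)$. The EL is

$$L(\beta)=\sup\Big\{\prod_{i=1}^n w_i:\ w_i\ge0,\ \sum_i w_i=1,\ \sum_i w_i\phi_\tau(y_i-x_i^T\beta)x_i=0\Big\},\tag{1}$$

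with $L(\beta)=0$ if no such weights exist. The prior of Xi, Li and Hu (2016) is

$$\beta_j\mid\theta_j,\eta\sim\theta_j\delta_0+(1-\theta_j)N(0,\eta^{-1}),\qquad\theta_j\sim U(0,1),\qquad\eta\sim\Gamma(a,b),\tag{2}$$

independently over $j=1,\dots,p$ given $\eta$. Here $\delta_0$ is the point mass at zero and $b$ is a rate parameter. We write $\Pi$ for the posterior distribution of $\beta$ under (1) and (2).

### 2.2 Asymptotic property

The dimension $p$, the vector $\beta_0$ and the distribution of $(x,u)$ may depend on $n$. The level $\tau$ and the positive constants $c_0,C_0,\epsilon_0,r_0$ do not. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm.

**(Assumption 1)** $\|v^Tx\|_{\psi_2}\le C_0$ for every unit vector $v$. Along those $n$ for which $p>n^{1/3}$, we also have $nP(\|x\|^2<c_0p)\to0$.

**(Assumption 2)** There is a function $0\le f(x)\le C_0$ such that $E\{f(x)xx^T\}\succeq c_0I$ and

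$$|P(u<t\mid x)-\tau-f(x)t|\le C_0t^2\quad\text{for all }t.$$

**(Assumption 3)** Either $p\le n^{2/3-\epsilon_0}$, or $E|u|^{r_0}\le C_0$ and $p\le n^{1-1/r_0-\epsilon_0}$.

**(Assumption 4)** The support of $\beta_0$ is $S=\{1,\dots,q\}$ with $q\ge1$ fixed, $\|\beta_0\|\le C_0$, and

$$\frac{\min_{j\in S}|\beta_{0j}|}{(n^{-1/2}+p/n)\log n}\to\infty .$$

Assumption 1 covers Gaussian covariates whose covariance eigenvalues are bounded above and away from zero, with or without an intercept. The errors may be heteroscedastic, and the first case of Assumption 3 allows Cauchy errors. Fixed nonzero coefficients always satisfy Assumption 4.

Put $V=\tau(1-\tau)E(xx^T)$, $D=E\{f(x)xx^T\}$ and $\Omega=DV^{-1}D$. Define

$$Z=n^{-1/2}DV^{-1}\sum_{i=1}^n\phi_\tau(u_i)x_i,\qquad\hat\beta_S=\beta_{0S}+n^{-1/2}\Omega_{SS}^{-1}Z_S,$$

where $\Omega_{SS}^{-1}$ is the inverse of the $S\times S$ block of $\Omega$. Let $N=\#\{j\notin S:\beta_j\ne0\}$ be the number of false variables, and let $\mathcal M_0=\{\beta:\operatorname{supp}\beta=S\}$.

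**Theorem 1.** *Suppose that Assumptions 1–4 hold and that $a,b>0$ are fixed. Let $M_n\to\infty$ arbitrarily slowly. The following limits hold in probability.*

*(i) For all dimensions allowed by Assumption 3,*

$$\Pi\Big(S\subset\operatorname{supp}\beta,\ \ N\le M_n\Delta_n,\ \ \|\beta-\beta_0\|\le M_n\Big(\frac1{\sqrt n}+\frac{p\log n}n\Big)\Big)\to1 .$$

*(ii) If $\Delta_n\to\infty$, then*

$$\Pi\Big(N\ge\frac{\Delta_n}{M_n},\ \ \|\beta-\beta_0\|\ge\frac{p\log n}{nM_n}\Big)\to1 .$$

*(iii) $\Pi(\mathcal M_0)\to1$ if and only if $\Delta_n\to0$. In that case*

$$\big\|\Pi-\mathcal N(\hat\beta_S,n^{-1}\Omega_{SS}^{-1})\otimes\delta_0^{\,p-q}\big\|_{TV}\to0 .\tag{3}$$

For example, if $p=n^\gamma$ with an admissible $\gamma\in(1/2,1)$, a posterior draw has of the order of $n^{2\gamma-1}\log n$ false variables. Its error is still of smaller order than $\sqrt{p/n}$, the rate of quantile regression on all covariates.

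The form of $\Delta_n$ has a simple heuristic explanation. A model with $k$ small false coefficients pushes the shared precision $\eta$ to order $k$. The Bayes factors of the null variables then add up to about $p\sqrt{k\log n/n}$, and this equals $k$ when $k=\Delta_n$.

By the Lyapunov central limit theorem, $\sqrt n\,\Omega_{SS}^{1/2}(\hat\beta_S-\beta_{0S})$ is asymptotically standard normal. Together with (3), this gives the following.

**Corollary 1.** *Under the assumptions of Theorem 1, if $\Delta_n\to0$, the equal-tailed credible interval for each $\beta_j$, $j\in S$, has asymptotically its nominal coverage.*

### 2.3 Comparison with the fixed-dimensional theorem

For fixed $p$ and $q\ge1$, the conditions of Xi, Li and Hu (2016) imply ours, provided the first two derivatives of the conditional distribution function are bounded near the quantile uniformly in $x$. Their condition that the EL is positive near $\beta_0$ is not needed here. The covariance in (3) is the same as theirs, and the convergence is in total variation.

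The center needs a correction. Their statement uses the subvector $\bar\beta_S$ of the unrestricted maximum EL estimator. For fixed $p$ this estimator satisfies $\sqrt n(\bar\beta-\beta_0)=\Omega^{-1}Z+o_p(1)$, so

$$\hat\beta_S=\bar\beta_S+\Omega_{SS}^{-1}\Omega_{SS^c}\bar\beta_{S^c}+o_p(n^{-1/2}).$$

The second term is of order $n^{-1/2}$ unless $\Omega_{SS^c}=0$. The center $\hat\beta_S$ is the one that arises inside the proof of their Lemma 1, and it has the same form as the center in Li and Jiang (2016).

## 3 Variable selection with a diffusing hyper-prior

Exact selection can be recovered within the family (2) by letting $b$ depend on $n$ and $p$.

**Theorem 2.** *Suppose that Assumptions 1–4 hold, that $a>0$ is fixed, and that $b=n^{1+p^2/n}$. For every $M_n\to\infty$,*

$$\Pi\big(\beta\in\mathcal M_0,\ \|\beta-\beta_0\|\le M_n(n^{-1/2}+p/n)\big)\to1$$

*in probability. If also $p^2/n\to0$, then (3) holds.*

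For larger $p$, a normal limit is available after one refit.

**Corollary 2.** *Under the assumptions of Theorem 2, keep only the covariates of the most probable model, and fit (1)–(2) again with fixed $a,b$. The new posterior satisfies (3), with $\Omega$ and $Z$ computed from $x_S$ alone. If $f$ is constant, its limiting covariance is the same as in (3).*

## 4 Conclusion and discussion

Under Assumptions 1–4, we have found the exact range of dimensions in which the spike-and-slab EL posterior with fixed hyperparameters has the oracle property. We have also found the exact orders of its model size and its error when $\Delta_n\to\infty$. A diffusing hyper-prior removes the false variables without any change to the likelihood.

Some questions remain open. The true model has fixed size here, and $p$ comparable to or larger than $n$ is not covered. We do not claim that the signal condition, the moment condition, or the value of $b$ and the rate in Theorem 2 are optimal.

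## Appendix: Proof of the asymptotic results

### Notation and preliminary bounds

Throughout, $n$ is large, and $b$ is either fixed or equal to $n^{1+p^2/n}$. The positive constants $c,C$ may change from line to line. Put

$$\alpha=\tfrac1{10}\min(\epsilon_0,\tfrac1{10}),\quad\epsilon=n^{-\alpha},\quad\bar p=p+\log n,\quad\omega=\bar p^2/n,\quad\bar\Delta=\omega\log n .$$

Then $\bar p\le2\epsilon^{10}n$. Let $r_n=n^{-1/4}$ if $p\le n^{1/3}$, and $r_n=\epsilon^2$ otherwise.

Write $\phi_i=\phi_\tau(u_i)$, $f_i=f(x_i)$, $\xi_i=V^{-1/2}x_i$, $g_i=\phi_i\xi_i$, $\bar g=n^{-1}\sum g_i$ and $J=V^{-1/2}D$. The $g_i$ are centered and sub-Gaussian with identity covariance. The singular values of $V$ and $J$ lie in $[c,C]$. Also $\Omega=J^TJ$ and $Z=\sqrt nJ^T\bar g$.

For $\delta=\beta-\beta_0$, let $t_i=x_i^T\delta$. By convex duality (Owen, 2001),

$$\ell(\delta):=-\log\{n^nL(\beta)\}=\sup_\lambda\sum_i\log\{1+\phi_\tau(u_i-t_i)\lambda^T\xi_i\}\ge0,\tag{4}$$

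where $\log s=-\infty$ for $s\le0$. We compare $\ell(0)-\ell(\delta)$ with

$$\Lambda(\delta)=\sqrt nZ^T\delta-\tfrac n2\delta^T\Omega\delta .$$

Expanding the moment generating function of $g_i$ gives

$$Ee^{\Lambda(\delta)}=\exp\{O(n\|\delta\|^3)\}\qquad(\|\delta\|\le1).\tag{5}$$

We also use the following consequence of Bernstein's inequality and a net argument (Vershynin, 2018, Sections 2.8 and 4.4). Let $Y_i$ be i.i.d. $p$-vectors or $p\times p$ matrices. Suppose that $v^TY_i$, respectively $v^TY_iw$, has sub-exponential norm at most $\sigma$ for all unit $v,w$. For each $A$ there is a $C$ with

$$P\Big(\Big\|\sum_i(Y_i-EY_i)\Big\|>C\sigma\sqrt{n\bar p}\Big)\le e^{-A\bar p}.\tag{6}$$

**Lemma 1.** *The following hold with probability tending to one.*

*(a) $\|\bar g\|+\|n^{-1}\sum g_ig_i^T-I\|+\|n^{-1}\sum f_i\xi_ix_i^T-J\|\le C\sqrt{\bar p/n}$, and $\max_j|Z_j|\le C\sqrt{\log n}$.*

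*(b) For all $K\subset\{1,\dots,n\}$, $1\le k\le p$ and $v$ with at most $k$ nonzero entries,*

$$\sum_{i\in K}(\xi_i^TJv)^2\le C\{k\log(ep/k)+|K|\log n\}\|v\|^2 .$$

*(c) If $p>n^{1/3}$, then $\|\sum_{i\in K}w_i\xi_i\|^2\ge cp\sum_{i\in K}w_i^2$ for all $w$ and all $|K|\le p/\log^2n$.*

*Proof.* Part (a) follows from (6) and sub-Gaussian tails.

For a fixed unit $v$ we have $E\exp\{c\sum_{i\in K}(\xi_i^Tv)^2\}\le2^{|K|}$. Part (b) follows by a union bound over $K$, over the supports of size $k$, and over a $1/2$-net of size $5^k$ on each support.

For (c) we use the usual decoupling argument for restricted isometries (Vershynin, 2012). Let $m=\lfloor p/\log^2n\rfloor$. Take disjoint sets $K_1,K_2$ of size at most $m$ and a unit vector $w\in\mathbb R^{K_2}$. The vector $v=\sum_{K_2}w_j\xi_j$ is independent of $(\xi_i)_{i\in K_1}$. Hence $\sum_{K_1}(\xi_i^Tv)^2\le Cm\log n\,\|v\|^2$ outside an event of probability $n^{-4m}$. By (b) with $k=p$, we have $\|v\|^2\le Cp$.

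A union bound over $K_1,K_2$ and a net of vectors $w$ shows that all matrices $(\xi_i^T\xi_j)_{K_1\times K_2}$ have norm at most $C\sqrt{pm\log n}=o(p)$. The off-diagonal part of $\|\sum_Kw_i\xi_i\|^2$ is four times the average of the corresponding bilinear forms over all splittings of $K$. It is therefore $o(p)\sum w_i^2$. The diagonal part is at least $cp\sum w_i^2$ by Assumption 1. □

Since $|\phi_i|\ge\min(\tau,1-\tau)$, Lemma 1 gives

$$\Big\|\sum_i\xi_i\xi_i^T\Big\|\le Cn,\qquad\Big\|\sum_{i\in K}\xi_i\xi_i^T\Big\|\le C(p+|K|\log n),\qquad h_i:=\frac{\|\xi_i\|^2}n\le\frac{C\bar p}n .\tag{7}$$

In particular, $\sum t_i^2\le Cn\|\delta\|^2$ and $\|\sum w_i\xi_i\|\le C\sqrt n\|w\|$.

The next lemma controls the multiplier at the true parameter. Shen and Xu (2026) obtain similar leave-one-out bounds in their range of dimensions.

**Lemma 2.** *For each $\vartheta>0$ there is a $C$ such that, with probability at least $1-\vartheta$, the supremum in (4) at $\delta=0$ is attained at a point $\lambda_0$, and $z_i=\lambda_0^T\xi_i$ satisfy*

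$$\sum_i\frac{g_i}{1+z_i\phi_i}=0,\qquad\max_i|z_i|\le\epsilon,\qquad\sum_iz_i^4\le\frac{C\bar p^2}n,$$

$$\|\lambda_0\|\le C\sqrt{\bar p/n},\qquad\|\lambda_0-\bar g\|\le C\bar p/n,\qquad\ell(0)\le C\bar p .$$

*Proof.* Let $\varphi$ be the $C^2$ function that equals $\log(1+s)$ on $[-1/2,1/2]$ and is quadratic on each side. Then $-4\le\varphi''\le-4/9$. Let $\lambda_0$ maximize $\sum_j\varphi(\lambda^Tg_j)$, and let $\lambda^{(i)}$ maximize the sum without term $i$. Set either vector to zero if it is not uniquely defined.

On the event of Lemma 1, all these objectives are $cn$-strongly concave, and their gradients at zero have norm at most $C\sqrt{n\bar p}$. Thus all the maximizers have norm at most $C\sqrt{\bar p/n}$. The gradient of the full objective at $\lambda^{(i)}$ is $\varphi'(g_i^T\lambda^{(i)})g_i$, so

$$\|\lambda_0-\lambda^{(i)}\|\le C(1+|\xi_i^T\lambda^{(i)}|)\|\xi_i\|/n .$$

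It follows that $|z_i|\le C\sqrt{\bar p/n}\,(1+|Y_i|)$, where $Y_i=\xi_i^T\lambda^{(i)}/\|\lambda^{(i)}\|$ and $0/0=0$. By independence, $\|Y_i\|_{\psi_2}\le C$. A union bound and Markov's inequality give the claims on $\max|z_i|$ and $\sum z_i^4$.

Since $\max|z_i|<1/2$, the point $\lambda_0$ is stationary for the concave objective in (4), and so maximizes it. Stationarity can be written as

$$n\bar g-\sum_ig_ig_i^T\lambda_0=-\sum_ig_i\frac{z_i^2\phi_i^2}{1+z_i\phi_i}.$$

The right side has norm at most $C\sqrt n(\sum z_i^4)^{1/2}\le C\bar p$. Lemma 1(a) now bounds $\lambda_0-\bar g$. Finally, $\ell(0)\le n\lambda_0^T\bar g\le C\bar p$. □

Let $\mathcal F$ be generated by $(x_i,\phi_i)_{i\le n}$. Let $\mathcal G\in\mathcal F$ be the event on which the conclusions of Lemmas 1 and 2 hold and $\|Z_S\|\le C$. Its probability can be made arbitrarily close to one by enlarging the constants. It therefore suffices to argue on $\mathcal G$, and all $O_p$ and $o_p$ statements below are understood on this event.

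### Conditional bounds for the EL ratio

Let $s_i=1$ if $u_i\ge0$ and $s_i=-1$ otherwise. Put $\phi_i'=\phi_i-s_i$, the other value of $\phi_\tau$. For a given $\delta$, let $I_i$ indicate that $\phi_\tau(u_i-t_i)=\phi_i'$. Put $e_i=P(u_i<t_i\mid x_i)-\tau$, so that $|e_i|\le C|t_i|$.

Given $\mathcal F$, the $I_i$ are independent Bernoulli variables with means

$$\pi_i=\frac{(e_i)_+}{1-\tau}I(s_i=1)+\frac{(-e_i)_+}{\tau}I(s_i=-1)\le C|t_i| .$$

Note that $E(s_i\pi_i\mid x_i)=e_i$ and $E(\pi_i\mid x_i)=|e_i|$.

Let $U=\sum s_i\pi_i\xi_i$. By (6) and Assumption 2, the event

$$\mathcal G_\delta=\{\|U-nJ\delta\|\le C(\sqrt{n\bar p}\,\|\delta\|+n\|\delta\|^2)\}\in\mathcal F$$

has probability at least $1-e^{-A\bar p}$. The constant $A\ge1$ is chosen in Lemma 5. On $\mathcal G\cap\mathcal G_\delta$, for $\|\delta\|\le\epsilon$,

$$\begin{gathered}\|U-nJ\delta\|\le C\epsilon n\|\delta\|,\qquad\sum_i\pi_i(z_i^2+h_i)\le C\bar p\|\delta\|,\\|\lambda_0^TU-\sqrt nZ^T\delta|\le C(\bar p\|\delta\|+\epsilon n\|\delta\|^2).\end{gathered}\tag{8}$$

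The second bound follows from the Cauchy–Schwarz inequality and needs only $\mathcal G$. The third uses $\|\lambda_0-\bar g\|\le C\bar p/n$.

For $0\le k\le p-q$, define

$$\epsilon_k=\epsilon+I(p>n^{1/3})\,\frac{k+q}p\log\frac{ep}{k+q}.$$

**Lemma 3.** *Let $\|\delta\|\le r_n$, and let $\delta$ have $k$ nonzero entries outside $S$. On $\mathcal G\cap\mathcal G_\delta$,*

$$E\{e^{\ell(0)-\ell(\delta)}\mid\mathcal F\}\le\exp\{\Lambda(\delta)+C\bar p\|\delta\|+C\epsilon_kn\|\delta\|^2\}.$$

*Proof.* The natural multiplier $\lambda_0-J\delta$ may lie outside the domain of the logarithm in (4), so we adjust it. Let $\mu$ be the Euclidean projection of $-J\delta$ onto $\{\mu:\max_i|\xi_i^T\mu|\le\epsilon\}$. It is $\mathcal F$-measurable, and $\|\mu\|\le\|J\delta\|$. We claim that

$$\|\mu+J\delta\|^2\le C\epsilon_k\|\delta\|^2.\tag{9}$$

If $p\le n^{1/3}$, then $\max|\xi_i^TJ\delta|\le Cn^{-1/12}\le\epsilon$, so $\mu=-J\delta$.

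Otherwise, let $K$ be the set of active constraints. By (7), $|K|\epsilon^2\le C(p+|K|\log n)\epsilon^4$, so $|K|\le C\epsilon^2p$. The optimality conditions give $d:=-J\delta-\mu=\sum_Kw_i\xi_i$ with $w_i\xi_i^T\mu\ge0$. By Lemma 1(b) and (c),

$$\|d\|^2\le-\sum_Kw_i\xi_i^TJ\delta\le\|w\|\,C\sqrt{p\epsilon_k}\,\|\delta\|\le C\|d\|\sqrt{\epsilon_k}\,\|\delta\| .$$

This proves (9).

Now take $\lambda=\lambda_0+\mu$ in (4), and write $m_i=\mu^T\xi_i$. Conditional independence gives

$$E\{e^{\ell(0)-\ell(\delta)}\mid\mathcal F\}\le\prod_i\Big(1+\frac{m_i\phi_i}{1+z_i\phi_i}\Big)^{-1}\prod_i\Big(1+\frac{\pi_is_i(z_i+m_i)}{1+(z_i+m_i)\phi_i'}\Big).$$

The linear terms in the logarithm of the first product add to zero by Lemma 2. That logarithm is therefore at most $(1+C\epsilon)n\|\mu\|^2/2$.

The logarithm of the second product is at most $(\lambda_0+\mu)^TU+C\sum\pi_i(z_i^2+m_i^2)$. Here $\sum\pi_im_i^2\le C\epsilon\sum|t_im_i|\le C\epsilon n\|\delta\|^2$. By (8), the sum of the two logarithms is at most

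$$\sqrt nZ^T\delta+\tfrac n2\|\mu\|^2+n\mu^TJ\delta+C\bar p\|\delta\|+C\epsilon n\|\delta\|^2 .$$

The first three terms equal $\Lambda(\delta)+n\|\mu+J\delta\|^2/2$, and (9) completes the proof. □

For the opposite direction, put

$$\chi_i=\log\frac{1+z_i\phi_i'}{1+z_i\phi_i},\qquad H(\delta)=\sum_i\pi_i(\chi_i+h_i/2)+\sqrt nZ^T\delta .$$

Since $\chi_i=-s_iz_i+O(z_i^2)$, (8) gives

$$|H(\delta)|\le C(\bar p\|\delta\|+\epsilon n\|\delta\|^2).\tag{10}$$

**Lemma 4.** *Let $\|\delta\|\le\epsilon^3$. On $\mathcal G\cap\mathcal G_\delta$, outside an event of conditional probability at most $C\epsilon$,*

$$\ell(0)-\ell(\delta)\ge\Lambda(\delta)-H(\delta)-C\epsilon(n\|\delta\|^2+\bar p\|\delta\|)-\Xi,$$

*where $E(\Xi^2\mid\mathcal F)\le C(\epsilon n\|\delta\|^2+\bar p\|\delta\|)$.*

*Proof.* Let $\Phi(\lambda)$ be the objective in (4). Then $\Phi(\lambda_0)=\ell(0)+\sum I_i\chi_i$, and

$$G:=\nabla\Phi(\lambda_0)=\sum_iI_id_i,\qquad d_i=\frac{-s_i\xi_i}{(1+z_i\phi_i)(1+z_i\phi_i')}.$$

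Write $G=\bar G+W$ with $\bar G=\sum\pi_id_i$. By (7) and (8), $\|\bar G+nJ\delta\|\le C\epsilon n\|\delta\|$.

Let $B=\sum\pi_id_id_i^T$. Then

$$\operatorname{tr}B\le(1+C\epsilon)n\sum\pi_ih_i\le Cn\bar p\|\delta\|.$$

At most $Cn\epsilon^4$ indices have $|t_i|>\epsilon$, and the others have $\pi_i\le C\epsilon$. Thus (7) gives $\|B\|\le C\epsilon n$. By Markov's inequality, $\sum I_i\le n\epsilon^2$ and $\|G\|\le n\epsilon^2$ outside an event of conditional probability $C\epsilon$. Assume these two bounds.

For $\|\mu\|\le3\epsilon^2$, let $K$ consist of the indices with $I_i=1$ or $|\mu^T\xi_i|>\epsilon$. Then $|K|\le Cn\epsilon^2$. Use $\log(1+s)\le s$ on $K$ and a second-order expansion off $K$. Lemma 1(a) and (7) give

$$\Phi(\lambda_0+\mu)-\Phi(\lambda_0)\le\mu^TG-(1-C\epsilon)\tfrac n2\|\mu\|^2 .$$

The right side is negative when $\|\mu\|=3\epsilon^2$. By concavity, the supremum of $\Phi$ is its supremum over this ball. Hence

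$$\ell(\delta)-\ell(0)\le\sum_iI_i\chi_i+\frac{1+C\epsilon}{2n}\big(\|\bar G\|^2+2\bar G^TW+\|W\|^2\big).$$

Conditionally on $\mathcal F$, we have $E\|W\|^2\le\operatorname{tr}B$ and

$$\operatorname{Var}\Big(\sum I_i\chi_i\Big)\le C\bar p\|\delta\|,\qquad\operatorname{Var}(\bar G^TW/n)\le\frac{\|B\|\|\bar G\|^2}{n^2}\le C\epsilon n\|\delta\|^2,$$

$$\operatorname{Var}(\|W\|^2/n)\le\frac{\sum\pi_i\|d_i\|^4+2\|B\|\operatorname{tr}B}{n^2}\le C\bar p\|\delta\| .$$

Collecting the three centered terms in $\Xi$ proves the lemma. □

### Localization of the posterior

Integrate out the $\theta_j$ and $\eta$. Every support then has prior probability $2^{-p}$, and on a support of size $m$ the density is

$$\varpi_m(\beta)=\frac{b^a\,\Gamma(a+m/2)}{(2\pi)^{m/2}\Gamma(a)}\,(b+\|\beta\|^2/2)^{-a-m/2}.$$

Let $\nu$ be the prior multiplied by $2^pn^{q/2}/\varpi_q(\beta_0)$. Its total mass is at most $C2^p(nb)^{q/2}\le e^{C\bar p}$.

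For $\|\delta\|\le r_n$ we have $b\le b+\|\beta\|^2/2\le Cb$. On a support made of $S$ and $k$ false variables, the density of $\nu$ therefore satisfies

$$c\,n^{q/2}(ck/b)^{k/2}\le d\nu/d\delta\le C\,n^{q/2}(Ck/b)^{k/2},\tag{11}$$

with $0^0=1$. For $k=0$ it equals $n^{q/2}\{1+o(1)\}$. On any support with $k$ false variables it is at most $C(nb)^{q/2}(Ck)^{k/2}$.

There are at most $p^k/k!$ choices of the false variables. A ball of radius $\rho$ in $\mathbb R^k$ has volume at most $(C\rho/\sqrt k)^k$. Thus

$$\nu\{N=k,\ \|\delta\|\le\min(\rho,r_n)\}\le C(nb)^{q/2}(Cp\rho)^k/k!.\tag{12}$$

For a nonrandom set $\mathcal A$, define

$$\mathcal I(\mathcal A)=\int_{\mathcal A}e^{\ell(0)-\ell(\delta)}d\nu,\qquad\bar{\mathcal I}(\mathcal A)=E\int_{\mathcal A\cap\{\|\delta\|\le r_n\}}I(\mathcal G\cap\mathcal G_\delta)\,e^{\ell(0)-\ell(\delta)}d\nu .$$

Then $\Pi(\mathcal A)=\mathcal I(\mathcal A)/\mathcal I(\mathbb R^p)$.

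**Lemma 5.** *We have $\mathcal I(\mathcal A)=O_p\{\bar{\mathcal I}(\mathcal A)+e^{-\bar p}\}$ and $1/\mathcal I(\mathcal M_0)=O_p(e^{q\omega})$.*

*Proof.* On $\mathcal G$ the integrand is at most $e^{C\bar p}$. If $A$ is large enough, the points $\delta$ at which $\mathcal G_\delta$ fails contribute at most $e^{-\bar p}$ in expectation.

Next fix $\|\delta\|>r_n$. Let $v=\delta/\|\delta\|$ and $Y_i=-\phi_\tau(u_i-t_i)x_i^Tv$. For fixed $v$, the mean $EY_i=E(e_ix_i^Tv)$ is nondecreasing in $\|\delta\|$. By Assumption 2 it is at least $c_0r_n-Cr_n^2$. Hence $\sum Y_i\ge cnr_n$ outside an event of probability $e^{-cnr_n^2}\le e^{-\bar p\log n}$. Also $\sum Y_i^2\le Cn$ on $\mathcal G$.

If $Y_i<0$, then $|t_i|\le|u_i|$. Therefore

$$Y_i\ge-\min(C\sqrt{\bar p},\ |u_i|/r_n).$$

Put $\theta=\bar p\log n/(nr_n)$, which is $o(r_n)$. If $p\le n^{1/3}$ or $p\le n^{2/3-\epsilon_0}$, then $\theta\sqrt{\bar p}\to0$. In the remaining case, $\max|u_i|\le n^{1/r_0}\log n$ with probability tending to one, and then

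$$\theta\max|u_i|/r_n\le Cn^{4\alpha-\epsilon_0}\log^2n\to0.$$

In all cases $\theta Y_i\ge-1/2$ for every $i$. Since $\log(1+s)\ge s-s^2$ for $s\ge-1/2$, (4) gives

$$\ell(\delta)\ge c\theta nr_n-C\theta^2n\ge c\bar p\log n.$$

By Fubini's theorem, $\mathcal I(\|\delta\|>r_n)=O_p(e^{-\bar p})$. Markov's inequality now proves the first claim.

For the second claim, draw $\delta$ uniformly from the ball of radius $\rho=\min(n^{-1/2},1/\bar p)$ in $\mathbb R^S$. Lemma 4 and (10) give $\ell(\delta)-\ell(0)\le O_p(1)$ under the joint law of $\delta$ and the data. By Markov's inequality, such a bound holds on at least half of the ball with probability arbitrarily close to one. That part has $\nu$-mass at least $c(\sqrt n\rho)^q\ge ce^{-q\omega}$. □

Call $\mathcal A$ *negligible* if $\bar{\mathcal I}(\mathcal A)=o(e^{-q\omega})$. Since $\omega=o(\bar p)$, Lemma 5 shows that $\Pi(\mathcal A)\to0$ for every negligible set.

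We bound $\bar{\mathcal I}$ by a first moment over a ball, in the manner of the truncated likelihood ratios used in sparse detection (Ingster and Suslina, 2003). Lemma 3, (5) and (12) give

$$\bar{\mathcal I}(N=k,\ \|\delta\|\le\rho)\le C(nb)^{q/2}\frac{(Cp\rho)^k}{k!}e^{C\bar p\rho+C\epsilon_kn\rho^2}.\tag{13}$$

For supports that contain $S$ we need the sharper bound

$$\bar{\mathcal I}(S\subset\operatorname{supp}\beta,\ N=k,\ \|\delta\|\le\rho)\le C\frac{(Cp\rho/\sqrt b)^k}{k!}e^{C\bar p\rho+C\epsilon_kn\rho^2}.\tag{14}$$

To prove it, let $\gamma=\delta_{S^c}$ and $\delta^*=(-\Omega_{SS}^{-1}\Omega_{SS^c}\gamma,\ \gamma)$. On $\mathcal G$,

$$\int_{\mathbb R^q}e^{\Lambda(\delta)}d\delta_S=\frac{(2\pi/n)^{q/2}}{\sqrt{\det\Omega_{SS}}}\,e^{Z_S^T\Omega_{SS}^{-1}Z_S/2}\,e^{\Lambda(\delta^*)}\le Cn^{-q/2}e^{\Lambda(\delta^*)}.$$

Apply Lemma 3, then this bound, then (5) at $\delta^*$. Integrating over $\|\gamma\|\le\min(\rho,r_n)$ with the density bound (11) gives (14).

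For a large constant $M$, put

$$R_k=M\sqrt{(k+1+\omega)\log n/n},\qquad\text{so that}\qquad\bar pR_k=M\sqrt{\bar\Delta(k+1+\omega)} .$$

Let $k_1=p$ if $p\le n^{1/3}$, and $k_1=\epsilon p$ otherwise. Uniformly in $k\le k_1$,

$$\epsilon_k\le C\epsilon\log n,\qquad\epsilon_knR_k^2=o(k+1+\omega).\tag{15}$$

**Lemma 6.** *If $M$ is large enough, the complement of*

$$\mathcal L=\{S\subset\operatorname{supp}\beta,\ N\le k_1,\ \|\delta\|\le R_N\}$$

*is negligible.*

*Proof.* Write $N=k$ and divide the complement into four parts.

First, let $p>n^{1/3}$ and $k>p/\sqrt{\log n}$. By (12) and $\ell(0)\le Cp$, the contribution is at most $e^{Cp}(Cp\epsilon^2/k)^k\le\epsilon^k$.

Second, for all other $k$ we have $\epsilon_k\to0$ uniformly, and $|Z^T\delta|\le C\sqrt{(k+q)\log n}\,\|\delta\|$. If $\|\delta\|>R_k$ and $M$ is large, the bound in Lemma 3 is at most $e^{-cnR_k^2}$, with $c$ independent of $M$. By (12), these points contribute at most

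$$\sum_kC(nb)^{q/2}(Cp)^kn^{-cM^2(k+1+\omega)}\le n^{-1-\omega}.$$

Third, let $p>n^{1/3}$, $\epsilon p<k\le p/\sqrt{\log n}$ and $\|\delta\|\le R_k$. Then $\bar pR_k\le\epsilon^4k$, $\log(nb)=o(k)$ and $\epsilon_knR_k^2=o(k\log n)$. So (13) is at most $\epsilon^k$. For $p>n^{1/3}$ we have $\sum_{k>\epsilon p}\epsilon^k=o(e^{-q\omega})$, which settles the first and third parts.

Fourth, let $k\le k_1$ and $\|\delta\|\le R_k$, and suppose that a true variable is missing. Then $R_k\ge\min_{j\in S}|\beta_{0j}|$. By Assumption 4, $k/(\log n+\bar\Delta)\to\infty$ uniformly over such $k$. Hence $\bar pR_k$ and $\log(nb)$ are $o(k)$. By (13) and (15) the contribution is at most $e^{-k}$, and the sum over these $k$ is $o(e^{-q\omega})$. □

**Lemma 7.** *For every $M_n\to\infty$, the set $\mathcal M_0\cap\{\|\delta\|>M_n(n^{-1/2}+p/n)\}$ is negligible. If $p^2/n\to0$, then (3) holds for $\Pi(\cdot\mid\mathcal M_0)$.*

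*Proof.* On $\mathcal M_0$ write $\delta=(h/\sqrt n,0)$. Since $\|Z_S\|\le C$, the bound in Lemma 3 is at most $e^{-c\|h\|^2}$ whenever $\|h\|\ge C(1+\sqrt\omega)$. Integration proves the first claim.

Now let $\omega\to0$, and put $X=\exp\{\ell(0)-\ell(\delta)-\Lambda(\delta)\}$. Work on $\mathcal G\cap\mathcal G_\delta$, uniformly over $h$ in a fixed ball. Lemma 3 gives $E(X\mid\mathcal F)\le1+o(1)$. Lemma 4 and (10) give $E\{(1-X)_+\mid\mathcal F\}=o(1)$. Hence $E(|X-1|\mid\mathcal F)=o(1)$.

Together with the tail bound above and Lemma 5, this shows that the unnormalized posterior density of $h$ differs from $\exp(Z_S^Th-h^T\Omega_{SS}h/2)$ by $o_p(1)$ in $L^1$. The integral of the latter function is bounded away from zero, so normalizing proves the claim. □

*Proof of Theorem 1(i) and of sufficiency in (iii).* For $\max(1,M_n\bar\Delta)\le k\le k_1$ we have $\bar pR_k\le Ck/\sqrt{M_n}$. By (14) and (15),

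$$\bar{\mathcal I}(\mathcal L\cap\{N=k\})\le(C/\sqrt{M_n})^k .$$

The sum over these $k$ is $o(e^{-q\omega})$. Now $\bar\Delta\le2\Delta_n+2\log^3n/n$, the variable $N$ is an integer, and $M_n$ is arbitrary. With Lemma 6, it follows that $\Pi(\mathcal L\cap\{N\le M_n\Delta_n\})\to1$.

On this set, if $N\ge1$, then $\|\delta\|\le R_N\le C\sqrt{M_n}\,p\log n/n$. If $N=0$, Lemma 7 applies. This proves (i).

If $\Delta_n\to0$, choose $M_n$ with $M_n\Delta_n\to0$. Then $\Pi(\mathcal M_0)\to1$, and Lemma 7 gives (3). □

*Proof of Theorem 2.* Put $w=M(2+\omega)\sqrt{\log n}$. Then $\bar pR_k\le kw$ for $k\ge1$, and $w=o(\log b)$. For $1\le k\le k_1$, (14) and (15) give

$$\bar{\mathcal I}(\mathcal L\cap\{N=k\})\le(Cwe^{Cw}/\sqrt b)^k\le b^{-k/3}.$$

The sum is $o(e^{-q\omega})$. Lemmas 6 and 7 complete the proof. □

*Proof of Corollary 2.* The selected model is $S$ with probability tending to one. The pair $(y,x_S)$ satisfies Assumptions 1–4 with $p=q$ and with $E\{f(x)\mid x_S\}$ in place of $f$. Apply Theorem 1(iii). If $f$ is constant, both precision matrices equal $f^2E(x_Sx_S^T)/\{\tau(1-\tau)\}$. □

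### The lower bound

When $\|\delta\|$ is of order $p\log n/n$, the error $p\|\delta\|$ in (10) is of order $\Delta_n$. This is as large as the quantity we need to bound from below. The next lemma shows that the leading part of this error is linear in $\delta$, which will allow us to average it out.

**Lemma 8.** *Let $p>n^{1/3}$. There is an $\mathcal F$-measurable vector $\zeta$, with $\|\zeta\|\le Cp$ on $\mathcal G$, such that for each $\|\delta\|\le r_n$ the event*

$$\mathcal H_\delta=\{|H(\delta)-\zeta^T\delta|\le C\epsilon(p\|\delta\|+n\|\delta\|^2)\}$$

*satisfies $P(\mathcal G\setminus\mathcal H_\delta)\le Ce^{-\epsilon^4p}$.*

*Proof.* Put $\tau'=\tau-1/2$, so that $\chi_i=s_i(-z_i+\tau'z_i^2)+O(|z_i|^3)$. Given $x_i$, any function of the sign is affine in $\phi_i$. Direct calculation gives

$$s_i\pi_i=e_i+\phi_iv_i,\qquad\pi_i=|e_i|+\phi_iv_i',\qquad\tau(1-\tau)v_i=|e_i|/2+\tau'e_i,$$

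where $v_i,v_i'$ are functions of $x_i$ bounded by $C|t_i|$. Hence $H=H_1+H_2+H_3+O(\epsilon p\|\delta\|)$, with

$$\begin{aligned}H_1&=\sum_ie_i\{-z_i+\tau'(z_i^2-h_i)\}+\sqrt nZ^T\delta,\\H_2&=\sum_iv_i\{\tau(1-\tau)h_i-\phi_iz_i\},\\H_3&=\sum_i\phi_i(\tau'v_iz_i^2+v_i'h_i/2).\end{aligned}$$

Replacing $e_i$ by $f_it_i$ changes $H_1$ by at most $C\epsilon n\|\delta\|^2$. The result is $\zeta^T\delta$, where

$$\zeta=nJ^T\bar g-\sum_if_ix_i\xi_i^T\lambda_0+\tau'\sum_if_i(z_i^2-h_i)x_i .$$

Lemmas 1 and 2 and (7) give $\|\zeta\|\le Cp$.

Let $K=\{i:|t_i|>\|\delta\|/\epsilon\}$. By (7), $|K|\le C\epsilon^2p$ and $\sum_Kt_i^2\le Cp\|\delta\|^2$. Thus $\sum_K|t_i|\le C\epsilon p\|\delta\|$. We may therefore set $v_i=v_i'=0$ on $K$ in $H_2$ and $H_3$. They remain functions of $x_i$ and are now bounded by $C\|\delta\|/\epsilon$.

By (6), outside an event of probability $3e^{-p}$, each of the centered sums

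$$\sum\phi_iv_i\xi_i,\qquad\sum\phi_iv_i\xi_i\xi_i^T,\qquad\sum\phi_iv_i'\xi_i\xi_i^T$$

has norm at most $C\sqrt{np}\,\|\delta\|/\epsilon$. Multiplying this bound by $Cp/n$ gives at most $C\epsilon p\|\delta\|$. This bounds $H_3$, because $\|\lambda_0\|^2\le Cp/n$ and a trace is at most $p$ times the norm. It also bounds the error from replacing $\lambda_0$ by $\bar g$ in $H_2$.

After that replacement,

$$-H_2=\phi^TB\phi-E(\phi^TB\phi\mid x_1,\dots,x_n),\qquad B_{ij}=v_i\xi_i^T\xi_j/n .$$

The matrix $B$ has rank at most $p$. When (7) holds, $\|B\|\le C\|\delta\|/\epsilon$. Given the covariates, the $\phi_i$ are independent, centered and bounded. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) then bounds $|H_2|$ by $C(\|B\|_F\sqrt t+\|B\|t)$ outside conditional probability $2e^{-t}$. With $t=\epsilon^4p$, this is at most $C\epsilon p\|\delta\|$. □

**Lemma 9.** *Let $b$ be fixed and $\liminf\Delta_n>0$. Fix $\kappa\in(0,1)$ and put $k=\lceil\kappa\Delta_n\rceil$. Then*

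$$\log\mathcal I(N=k)\ge\tfrac k2\log(c\Delta_n/k)-O_p(\sqrt k)-o_p(k),$$

*where $c$ does not depend on $\kappa$.*

*Proof.* Form $2k$ disjoint blocks of null coordinates, each of size $m=\lfloor(p-q)/(2k)\rfloor$. Then $m\ge p/(3k)\ge\epsilon^{-9}$. Let $T=c_1\sqrt{\log n}$, with $c_1$ so small that $e^{4T^2\|\Omega\|}\le1/\epsilon$ and, on $\mathcal G$, $\max_je^{2T|Z_j|}\le1/\epsilon$. Define

$$w_j(t)=\exp(tZ_j-t^2\Omega_{jj}/2),\qquad T\le t\le2T .$$

Call a block *good* if its total weight $\sum_j\int_T^{2T}w_j(t)\,dt$ is at least $mT/2$.

By (5),

$$Ew_j(t)=1+O(T^3/\sqrt n),\qquad Ew_j(t)w_l(t')=e^{tt'\Omega_{jl}}\{1+O(T^3/\sqrt n)\}.$$

Within a block, $\sum_l|\Omega_{jl}|\le C\sqrt m$. The total weight divided by $mT$ thus has mean $1+o(1)$ and variance at most $C\epsilon^{-1}T^3(m^{-1/2}+n^{-1/2})=o(1)$. By Chebyshev's and Markov's inequalities, at least $k$ blocks are good with probability tending to one. Take the first $k$ of them.

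Given $\mathcal F$, draw $(j_l,\theta_l)$ from the $l$th of these blocks with density proportional to $w_j(t)$. Let $\gamma_l$ have the entry $\theta_l/\sqrt n$ in position $j_l$ and zeros elsewhere. Let $\gamma_0$ be uniform on the ball of radius $n^{-1/2}$ in $\mathbb R^S$. Make all these draws independent of each other and of the remaining data. Let $\mathbb Q$ be the conditional law of $\delta=\sum_{l=0}^k\gamma_l$. Then

$$n\|\delta\|^2\le Ck\log n,\qquad p\|\delta\|=O(k),\qquad\|\delta\|\le\epsilon^3 .$$

Although $\delta$ depends on $\mathcal F$, the pointwise bounds still apply to it. Compare $\mathbb Q$ with the nonrandom law under which the $k$ blocks, the $j_l$, the $\theta_l$ and $\gamma_0$ are all chosen uniformly. The density of $\mathbb Q$ with respect to that law is at most $(8/\epsilon)^k$. So $\mathcal G_\delta\cap\mathcal H_\delta$ fails on $\mathcal G$ with joint probability at most $C(8/\epsilon)^ke^{-\epsilon^4p}$. This tends to zero because $k\le C\epsilon^{10}p\log n$.

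Each index is drawn with probability at most $2/(\epsilon m)\le2\epsilon^8$. Adding the variance and the squared mean gives, for any $v$ and any $K\subset\{1,\dots,k\}$,

$$E_{\mathbb Q}\Big(v^T\sum_{l\in K}\gamma_l\Big)^2\le C\epsilon^8\|v\|^2k\log n/n .\tag{16}$$

Therefore $\zeta^T\delta=O_p(\epsilon^4k)+O(p/\sqrt n)=o_p(k)$.

The sum $\sum_{l\ne l'}\gamma_l^T\Omega\gamma_{l'}$ is four times the average, over all splittings of $\{0,\dots,k\}$, of the cross term between the two parts. Condition on the part that contains $0$ and apply (16) to the other. This gives

$$n\sum_{l\ne l'}\gamma_l^T\Omega\gamma_{l'}=O_p(\epsilon^4k\log n)=o_p(k).$$

Since $\Lambda(\gamma_0)=O(1)$, Lemmas 4 and 8 now give, under the joint law,

$$Y:=\ell(0)-\ell(\delta)-\sum_{l=1}^k\log w_{j_l}(\theta_l)\ge-O_p(\sqrt k)-o_p(k).$$

By Markov's inequality, a bound of the same form holds on a set of $\mathbb Q$-probability at least $1/2$. It therefore also holds for $\log\int e^Yd\mathbb Q$.

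On each support, the Lebesgue density of $\mathbb Q$ is at most

$$Cn^{(q+k)/2}\prod_l\frac{2w_{j_l}(\theta_l)}{mT}.$$

Comparison with the lower bound in (11) gives

$$\mathcal I(N=k)\ge c\,(ckm^2T^2/n)^{k/2}\int e^Yd\mathbb Q .$$

Finally, $km^2T^2/n\ge c\Delta_n/k$. □

*Proof of Theorem 1(ii) and of necessity in (iii).* Let $\Delta_n\to\infty$. Lemma 9 with a small $\kappa$ gives $\mathcal I(\mathbb R^p)\ge e^{c\Delta_n}$ on $\mathcal G$, outside an event of vanishing probability.

Put $\rho=p\log n/(nM_n)$, so that $p\rho=\Delta_n/M_n$ and $n\rho^2\le\Delta_n\log n$. Summing (14) over $k\le k_1$ and using (15), we obtain

$$\bar{\mathcal I}(\mathcal L\cap\{\|\delta\|\le\rho\})\le C\exp(Cp\rho+C\epsilon n\rho^2\log n)=e^{o(\Delta_n)} .$$

Lemmas 5 and 6 then give $\Pi(\mathcal L\cap\{\|\delta\|>\rho\})\to1$.

On this set $R_N>\rho$, that is, $N+1+\omega>\Delta_n/(M^2M_n^2)$. Since $1+\omega=o(\Delta_n)$, we get $N\ge\Delta_n/M_n^3$ whenever $M_n$ grows slowly enough. As $M_n$ is arbitrary, (ii) follows.

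If $\Delta_n\not\to0$, pass to a subsequence along which $\Delta_n$ has a limit in $(0,\infty]$. If the limit is infinite, (ii) gives $\Pi(\mathcal M_0)\to0$.

If the limit is finite, Lemmas 5 and 6 and (14) with $k=0$ give $\mathcal I(\mathcal M_0)=O_p(1)$. Lemma 9 gives $1/\mathcal I(N\ge1)=O_p(1)$. The posterior odds in favor of $\mathcal M_0$ are therefore bounded in probability, so $\Pi(\mathcal M_0)$ does not converge to one. □
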